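# The Price of an Unknown Number of Clusters in Latent Bandits.

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit problem with $A\geqslant2$ arms and $B$ types of users, where the types form hidden clusters with common reward distributions. The instance is random: the partition has an arbitrary prior, and the clusters draw their mean vectors independently from a continuous positive density on a cube. Arrivals are i.i.d. and rewards belong to a sub-Gaussian exponential family. For fixed $A,B$ and a known horizon $N\to\infty$, we determine the exact coefficient of $\log^2N$ in the optimal Bayes regret, by a lower bound and a matching algorithm. At this order, knowing the number of clusters is as good as knowing the partition. When every partition is possible, a cluster of $m\geqslant 2$ types costs as much as
$$1+\frac{(m-2)^2}{(A+4)m-4}$$
ordinary bandits. Sharing observations then gains less than a factor $A+4$, and this factor is sharp. It drops to $6$ for algorithms that pull clearly sub-optimal arms only $N^{o(1)}$ times.

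## 1. Introduction

A recommender system meets many users who have the same tastes, for reasons it cannot observe. A cognitive radio may face the same interference at several hours of the day. In both cases, pooling the observations of similar situations should speed up learning. Maillard & Mannor (2014) formalized this as the *latent bandit* problem.

In their agnostic setting, the reward distributions, the clusters and even the number of clusters are unknown. They use two benchmarks: `UCB` on $\mathcal B$, which shares nothing between users, and the oracle `UCB` on $\mathcal C$, which is given the clusters. Their algorithm `A-UCB` competes with the oracle in experiments, some on randomly generated instances, and they leave general guarantees open. We determine where, between the two benchmarks, the best possible algorithm lies on a random instance.

Formally, let $\mathcal A$ be a set of $A\geqslant2$ arms and $\mathcal B$ a set of $B\geqslant 1$ types. At round $n$ the learner observes a type $b_n$, pulls an arm $a_n$, and receives a reward with mean $\mu_{a_n,b_n}$. We assume the following throughout.

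* **Arrivals.** The $b_n$ are i.i.d. with law $\Upsilon$, and $\upsilon=\min_b\Upsilon(b)>0$.
* **Rewards.** Rewards are independent draws from a known regular natural exponential family of $R$-sub-Gaussian laws, such as Bernoulli laws or Gaussian laws of known variance. The family is indexed by its mean in an open interval $J$, and $V>0$ is its variance function.
* **Instance.** A partition $P$ of $\mathcal B$ into clusters is drawn from a law $\pi$ with support $\mathcal S$. Each cluster $G\in P$ independently draws $\theta_G\in I^{\mathcal A}$ from a continuous positive density $f$, where $I\subset J$ is a compact interval of positive length. Then $\mu_{\cdot,b}=\theta_G$ for all $b\in G$.

The regret on the instance $(P,\theta)$ and the *Bayes regret* are
$$\mathfrak R_N(P,\theta)=\mathbb E_{P,\theta}\sum_{n=1}^N\Big(\max_a\mu_{a,b_n}-\mu_{a_n,b_n}\Big),\qquad \overline{\mathfrak R}_N=\mathbb E\,\mathfrak R_N(P,\theta).$$
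Algorithms may be randomized and may depend on $N$. All other quantities stay fixed as $N\to\infty$.

**Previous work** With $C\leqslant\min\{A,B\}$ clusters, the minimax regret is $\sqrt{C(A+B)N}$ up to logarithms (Lee et al., 2023; Lu & Zhang, 2026); see also Gentile et al. (2014) and Pal et al. (2023). Classical instance-dependent theory (Lai & Robbins, 1985; Agrawal et al., 1989; Graves & Lai, 1997) sees no benefit from clusters in the agnostic case. Indeed, an algorithm that is good on every instance must guard against a change of each single entry $\mu_{a,b}$. Such an alternative is a new cluster that agrees *exactly* with an old one on the other arms. It has probability zero here, so this argument does not settle our question.

The closest result is that of Lai (1987), who found the exact $\log^2N$ asymptotics of the Bayes regret of one bandit whose prior has a density; see also Kaufmann (2018). Atsidakou et al. (2023) give finite-time upper bounds of this order. For latent and hierarchical models, Hong et al. (2020; 2022) give $\tilde O(\sqrt N)$ Bayes bounds, and the second paper remarks that it is unclear how to apply Lai's lower bound to structured problems. Our prior is a mixture of densities on subspaces of different dimensions, and the new terms in our constant come from the interaction between these subspaces.

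We borrow Lai's integration over small gaps and the change of measure of Lai & Robbins (1985). The factor $N^{-1/2}$ attached below to one precisely estimated extra parameter is familiar from Schwarz (1978). That bad arms can be worth pulling for information is known in other structured bandits (Agrawal et al., 1989; Lattimore & Szepesvári, 2017).

**Contribution** In Section 2, we prove a lower bound for every prior $\pi$ (Theorem 1), and a second one for algorithms that rarely pull clearly bad arms (Theorem 2). In Section 3, we attain both, including the constants (Theorem 3). In Section 4, we compare with the two benchmarks and evaluate several kinds of side information. To our knowledge, this is the first exact determination of the leading Bayes regret for bandits with hidden clusters of users. Complete proofs are in the appendices.

**Notations.** We write $L=\log N$. The number of pulls of arm $a$ for type $b$ in $N$ rounds is $N_{a,b}$, and its gap is $\Delta_{a,b}=\max_{a'}\mu_{a',b}-\mu_{a,b}$. For $u\in I^{\mathcal A}$, let $\delta(u)$ be the difference between the two largest coordinates of $u$. The density of ties, weighted by the variance, is
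$$g=\sum_{i\neq j}\int_{I^{\mathcal A\setminus\{j\}}}V(u_i)\,f(u)\big|_{u_j=u_i}\;\mathbb I\{u_a\leqslant u_i\ \forall a\neq j\}\,du_{-j}>0, \tag{1}$$
where the sum is over ordered pairs. Lai's value for a single bandit is $\frac g2L^2$.

## 2. A lower bound for random instances.

The cost of a cluster depends on which of its parts could be clusters of their own.

**Definition 1** *For a partition $P$ and a block $G\in P$, let $\mathcal H(P,G)$ be the family of non-empty sets $S\subsetneq G$ such that replacing $G$ by $S$ and $G\setminus S$ gives a partition in $\mathcal S$. The splitting number $\tau(P,G)$ is $0$ if this family is empty, and is otherwise given by*
$$\frac1{\tau(P,G)}=\max_{p}\ \min_{S\in\mathcal H(P,G)}p(S), \tag{2}$$
*where $p$ ranges over probability distributions on $G$.*

This is the fractional transversal number of $\mathcal H(P,G)$. Taking $p$ uniform shows that $\tau(P,G)\leqslant|G|$. For $D\geqslant2$ and $x\in[0,1/2]$, let
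$$h_{D,\tau}(x)=\max\Big\{1-2x,\ \frac\tau2\big(1-(D+4)x\big)\Big\},\qquad \varphi_D(\tau)=4\int_0^{1/2}h_{D,\tau}(x)\,dx .$$
If $\tau\leqslant2$, the first term is always the maximum. If $\tau>2$, the two terms cross at $x=(\tau-2)/((D+4)\tau-4)$. Hence
$$\varphi_D(\tau)=1\quad(\tau\leqslant2),\qquad \varphi_D(\tau)=1+\frac{(\tau-2)^2}{(D+4)\tau-4}\quad(\tau\geqslant2). \tag{3}$$

**Theorem 1** *Every algorithm, even one that knows $\pi$, $f$ and $\Upsilon$, satisfies*
$$\liminf_{N\to\infty}\frac{\overline{\mathfrak R}_N}{\log^2N}\geqslant\frac g2\;\mathbb E\sum_{G\in P}\varphi_A\big(\tau(P,G)\big).$$

**High level intuition** The Bayes regret comes from instances in which one cluster has two nearly tied best arms, with gap $\Delta=N^{-x}$. Collecting a log-likelihood ratio $\ell$ against the second arm costs a regret of about $2V\ell/\Delta$. The learner has two risks to control.

a) The second arm may be the better one for the whole cluster. This alternative has a prior mass comparable to that of the truth, and missing it costs $N\Delta$. Balancing $N\Delta e^{-\ell}$ with $1/\Delta$ gives $\ell=\log(N\Delta^2)=(1-2x)L$.

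b) A subset $S$ may be a separate cluster that prefers the second arm. To go unnoticed, it must match the first arm up to $N^{-1/2}$, since that arm is pulled all the time, and the second up to order $\Delta$. The learner can also pull each of the other $A-2$ arms $1/\Delta$ times, at a cost negligible next to $L/\Delta$. This forces a match up to $\sqrt\Delta$ on each of them. The relative prior mass of the alternative is thus $N^{-1/2}\Delta^{A/2}$, which gives $\ell=\frac12(1-(A+4)x)L$. This evidence is needed inside every $S\in\mathcal H(P,G)$, which multiplies the total by $\tau$.

The same pulls serve both purposes, hence the maximum in $h_{A,\tau}$.

**Clearly sub-optimal arms** In case b), arms already known to be bad are pulled polynomially often, only to recognize the types. The next result shows what is lost by not doing so.

**Definition 2** *An algorithm is frugal if, for every $\alpha>0$, $\mathbb P_{P,\theta}(N_{a,b}>N^\alpha)\to0$ uniformly over instances and over pairs $(a,b)$ with $\Delta_{a,b}\geqslant\alpha$.*

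For example, `UCB` on $\mathcal B$ is frugal.

**Theorem 2** *Every frugal algorithm satisfies the bound of Theorem 1 with $\varphi_2$ in place of $\varphi_A$.*

## 3. An algorithm that attains the bounds.

We now show that neither constant can be raised. The algorithm groups types by connected components, as in Gentile et al. (2014). It then samples a leading arm heavily and tests a challenger against it, as in double explore-then-commit (Jin et al., 2021). Its specific features are the sample sizes of the test, and the comparisons between types that make these sizes sufficient.

**Algorithm** Play proceeds in *batches*. A batch prescribes finitely many pulls for each type. An arriving type makes its next prescribed pull, or pulls its *default* arm if none remains. The batch ends when all prescribed pulls are done. Empirical means $\widehat\mu_{a,b}$ use only the prescribed pulls of the current batch.

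To *fall back* means to discard all data and run a separate `UCB`, tuned for horizon $N$, on each type until the end. Everything stops at round $N$. Set
$$t_0=\lceil L^{3/2}\rceil,\quad\lambda=L^{1/4},\quad\varepsilon=L^{-1/12},\quad w(t)=R\sqrt{6L/t},\quad w_0=w(t_0).$$
If $\varepsilon>1/8$, we fall back at once.

---

**Algorithm 1** The `Split-Test` algorithm.

**Require:** $N$, the reward family, the support $\mathcal S$, and $D\in\{2,A\}$.

1. **Group.** In one batch, each type pulls each arm $t_0$ times, with arbitrary defaults.
   * Link $b$ and $b'$ if $\max_a|\widehat\mu_{a,b}-\widehat\mu_{a,b'}|\leqslant2w_0$. The connected components, called *groups*, form a partition $\widehat P$.
   * Arm $a$ is a *candidate* of a group if $\widehat\mu_{a,b}\geqslant\max_{a'}\widehat\mu_{a',b}-2w_0$ for some type $b$ of the group. Each group takes a candidate as its default.
   * If every group has one candidate, play the defaults until the end. If one group $G$ has two candidates $i,j$ and all others have one, continue. Otherwise fall back.
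   * Fix $b\in G$, and let $\sigma^2$ be the supremum of $V$ over the points of $J$ within $\varepsilon$ of $\widehat\mu_{i,b}$.

2. **Pilot.** For $t=t_0,2t_0,4t_0,\dots$, run a batch in which each $b\in G$ pulls both $i$ and $j$ $t$ times. Stop when
$$d:=\max_{b\in G}|\widehat\mu_{i,b}-\widehat\mu_{j,b}|\geqslant\lambda/\sqrt t .$$
Rename the arms so that a maximizing type favors $i$, and make $i$ the default of $G$.

3. **Test.** Let $\tau=\tau(\widehat P,G)$, let $p$ attain (2) (uniform if $\tau=0$), and set
$$\ell=\max\big\{\log(Nd^2),\ \tau\log\big(\sqrt N\,d^{(D+4)/2}\big)\big\},\qquad k_b=\Big\lceil\frac{2\sigma^2(p_b\ell+L^{3/4})}{(1-4\varepsilon)^2d^2}\Big\rceil .$$
In one batch, each $b\in G$ makes $k_b$ pulls of $j$ and $\lceil6R^2L/(\varepsilon d)^2\rceil$ pulls of $i$. If $D=A$, it also makes $\lceil1/d\rceil$ pulls of every other arm. Fall back unless both of the following hold:
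   * (T1) $\widehat\mu_{j,b}\leqslant\widehat\mu_{i,b}-(1-3\varepsilon)d$ for all $b\in G$;
   * (T2) if $D=A$, then $|\widehat\mu_{a,b}-\widehat\mu_{a,b'}|\leqslant2w(\lceil1/d\rceil)$ for all $a\notin\{i,j\}$ and $b,b'\in G$.

4. **Monitor.** For $t=t_0,2t_0,4t_0,\dots$, run a batch in which every type pulls its default $t$ times. Fall back if, in any group, two types have empirical means more than $2w(t)$ apart.

---

**Regret bound** The algorithm uses neither $f$ nor $\Upsilon$, and uses $\pi$ only through its support.

**Theorem 3** *For $D\in\{2,A\}$, `Split-Test` satisfies*
$$\lim_{N\to\infty}\frac{\overline{\mathfrak R}_N}{\log^2N}=\frac g2\;\mathbb E\sum_{G\in P}\varphi_D\big(\tau(P,G)\big).$$
*With $D=2$, it is frugal.*

## 4. The agnostic case and its benchmarks.

We say that a class of algorithms has *cost* $\kappa$ if every member has $\overline{\mathfrak R}_N\geqslant(\kappa-o(1))\frac g2L^2$ and some member attains this value. One ordinary bandit has cost $1$.

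**Benchmark** The optimally tuned counterparts of `UCB` on $\mathcal C$ and `UCB` on $\mathcal B$ have the costs one expects from Lai (1987).

**Corollary 1** *Algorithms that are told $P$ have cost $\mathbb E|P|$. Algorithms that treat each type separately have cost $B$.*

**No information on the partition** The agnostic setting corresponds to a prior that excludes no partition.

**Corollary 2** *Suppose that $\pi$ gives positive mass to every partition. The class of all algorithms has cost $\kappa_A$ and the frugal ones have cost $\kappa_2$, where*
$$\kappa_D=\mathbb E\sum_{G\in P}\varphi_D(|G|),\qquad \frac B{D+4}<\kappa_D\leqslant\frac B{D+4}+\mathbb E|P| .$$

Sharing therefore gains less than a factor $A+4$, and frugal sharing less than a factor $6$. Both factors are approached as $B$ grows whenever $\mathbb E|P|=o(B)$. An example is the Chinese restaurant process with fixed concentration, for which $\mathbb E|P|=O(\log B)$.

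For such priors the ratio to the oracle's cost tends to infinity. Hence no extension of the analysis of `A-UCB`, and no other algorithm, can guarantee the oracle's regret up to a factor independent of $B$.

**Side information** Some modest knowledge removes this price.

**Corollary 3** *The class of all algorithms has the oracle's cost $\mathbb E|P|$ in each of the following cases:*

1. *all partitions in $\mathcal S$ have the same number of clusters;*
2. *each partition in $\mathcal S$ has clusters of equal size, their number being unknown.*

*If $\mathcal S$ consists of all partitions whose clusters have at least $s$ types, the cost is $\mathbb E\sum_{G\in P}\varphi_A(|G|/s)$. If $\mathcal S$ consists of all partitions with at most $C$ clusters, a partition contributes $C$ when $|P|=C$, and $\sum_{G\in P}\varphi_A(|G|)$ when $|P|<C$.*

Equal sizes are among the hypotheses of Lemma 2 of Maillard & Mannor (2014). Corollaries 2 and 3 show that this hypothesis changes what is achievable. The last statement shows that an upper bound on the number of clusters brings nothing, at leading order, on partitions where it is too large by even one.

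**Illustration** The table gives the cost of one cluster of $m$ types for $A=10$, computed from (3).

| | $m=2$ | $m=10$ | $m=100$ | $m=1000$ |
|---|---|---|---|---|
| No sharing | 2 | 10 | 100 | 1000 |
| Agnostic, frugal | 1 | 2.14 | 17.11 | 167.11 |
| Agnostic, unrestricted | 1 | 1.47 | 7.88 | 72.16 |
| Number of clusters known | 1 | 1 | 1 | 1 |

## 5. Discussion

We have computed the leading Bayes regret of latent bandits for every prior on the partition. The cost of a cluster is governed by a single combinatorial quantity, its splitting number. The gap to the oracle comes entirely from the possibility of one additional cluster.

Our results are asymptotic in $N$, and the remainders are not uniform in $A$, $B$ or the prior. In particular, the limits in $B$ in Section 4 are taken after the limit in $N$. `Split-Test` is tuned to prove tightness and is not meant for moderate horizons. We do not treat an unknown horizon, or a number of types that grows with $N$.

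## A. Technical details for the lower bounds.

In all proofs $N$ is large, and $K$ is a constant that may change from line to line. It depends only on the fixed data of the problem and, in Section A.2, on a parameter $\alpha$. All $o(1)$ terms are uniform in the instance. Given $P$, $d\theta$ denotes Lebesgue measure on $(I^{\mathcal A})^P$. The prior density with respect to it lies between $1/K$ and $K$.

### A.1. A change of measure

The Kullback–Leibler divergence between the laws with means $y$ and $z$ is
$$\mathrm{kl}(y,z)=\int_y^z\frac{s-y}{V(s)}\,ds=\frac{(z-y)^2}{2V(\zeta)}\quad\text{for some $\zeta$ between $y$ and $z$.} \tag{4}$$

**Lemma 1** *Let $\mathbb P,\mathbb P'$ be the laws of the first $N$ rounds under two tables of means $\mu,\mu'\in I^{\mathcal A\times\mathcal B}$. Let $Q=\sum_{a,b}N_{a,b}\,\mathrm{kl}(\mu_{a,b},\mu'_{a,b})$. If $\ell,z>0$ are constants and $Q\leqslant\ell$ on an event $E$, then*
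$$\mathbb P(E)\leqslant e^{\ell+z}\,\mathbb P'(E)+K\ell/z^2 .$$

*Proof.* Let $Y_n$ be the log-likelihood ratio of the $n$-th reward. Under $\mathbb P$, given the past and $(a_n,b_n)$, its mean is $q_n=\mathrm{kl}(\mu_{a_n,b_n},\mu'_{a_n,b_n})$. The variable $Y_n$ is affine in the reward, with slope equal to the difference of the natural parameters. The natural parameter is Lipschitz on $I$, so by (4) the conditional variance of $Y_n$ is at most $Kq_n$.

Therefore $M=\sum_{n\leqslant N}(Y_n-q_n)\mathbb I\{q_1+\dots+q_n\leqslant\ell\}$ satisfies $\mathbb EM^2\leqslant K\ell$, and $\mathbb P(M>z)\leqslant K\ell/z^2$. On $E\cap\{M\leqslant z\}$ we have $\log(d\mathbb P/d\mathbb P')=Q+M\leqslant\ell+z$. ∎

### A.2. Proof of Theorems 1 and 2

Take $D=A$ for Theorem 1 and $D=2$ for Theorem 2. We may assume that the lower limit is finite, and work along a subsequence that attains it. Then $\overline{\mathfrak R}_N\leqslant L^3$ for large $N$, so
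$$\int\mathfrak R_N(P',\theta')\,d\theta'\leqslant KL^3\qquad\text{for every }P'\in\mathcal S. \tag{5}$$

**Step 1. Nearly tied instances.** Fix $\alpha\in(0,1/6)$, $P\in\mathcal S$, $G\in P$ and arms $i\neq j$. Put $\eta=\alpha^2/B$, $\tau=\tau(P,G)$ and $h=h_{D,\tau}$. Write $u=\theta_G$ and $\Delta=u_i-u_j$. Let $\Theta_{ij}$ be the set of $\theta$ such that

* $\Delta=N^{-x}$ with $x\in[\alpha,\frac12-\alpha]$;
* $u_a\leqslant u_i-\alpha$ for all $a\notin\{i,j\}$;
* $[u_a-\alpha,u_a+\alpha]\subset I$ for all $a\neq j$.

On $\Theta_{ij}$, arms $i$ and $j$ are the best and second best arms of $G$, so these sets are disjoint. Also $\int_{\Theta_{ij}}d\theta/\Delta\leqslant KL$. Define the realized regret on $G$ and a target value for it by
$$Z=\sum_{b\in G}\sum_a\Delta_{a,b}N_{a,b},\qquad z(\theta)=\frac{2V(u_i)\,L\,h(x)}{(1+2\alpha)^4\Delta}\leqslant\frac{KL}\Delta .$$

Let $F_\theta$ be the event that every type arrives at least $\upsilon N/2$ times. For Theorem 2, we also require in $F_\theta$ that $N_{a,b}\leqslant N^{\eta/A}$ for all $b\in G$ and $a\notin\{i,j\}$. In both cases $\mathbb P_\theta(F_\theta)=1-o(1)$. Let $E_\theta=F_\theta\cap\{Z\leqslant z(\theta)\}$. Steps 2 to 4 prove that
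$$\int_{\Theta_{ij}}\frac{\mathbb P_\theta(E_\theta)}\Delta\,d\theta\leqslant K. \tag{6}$$

**Step 2. Consequences of a small regret.** On $E_\theta$, the types of $G$ make at most $Z/\Delta\leqslant KLN^{1-2\alpha}$ sub-optimal pulls. Thus, for $b\in G$ and $a\notin\{i,j\}$,
$$N_{i,b}\geqslant\upsilon N/4,\qquad N_{a,b}\leqslant KL/\Delta . \tag{7}$$
Put $y_b=(1+2\alpha)^3\Delta^2N_{j,b}/(2V(u_i))$. Since $\Delta\leqslant N^{-\alpha}$, (4) and the uniform continuity of $V$ on $I$ give, on $E_\theta$,
$$N_{j,b}\,\mathrm{kl}(u_j,v_j)\leqslant y_b\ \text{ for all }v_j\in[u_i,u_i+2\alpha\Delta],\qquad\sum_{b\in G}y_b\leqslant\frac{Lh(x)}{1+2\alpha}. \tag{8}$$

Now consider an event $E\subset E_\theta$, a number $h_*\in[2\alpha/B,1]$ and another instance $(P',\theta')$ with two properties:

* under $(P',\theta')$, arm $i$ has gap at least $\alpha\Delta$ for some type of $G$;
* on $E$, the quantity of Lemma 1 satisfies $Q\leqslant Lh_*/(1+2\alpha)+K$.

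The first property and (7) give $\mathbb P'(E)\leqslant K\mathfrak R_N(P',\theta')/(N\Delta)$. Since $\alpha<1/6$, we have $h_*/(1+2\alpha)\leqslant h_*-3\eta$. Lemma 1 with $z=\eta L$ then yields
$$\frac{\mathbb P_\theta(E)}\Delta\leqslant\frac K{L\Delta}+KN^{-2\eta}\,\frac{N^{h_*}}{N\Delta^2}\,\mathfrak R_N(P',\theta'). \tag{9}$$
The first term on the right has integral at most $K$ over $\Theta_{ij}$.

**Step 3. Changing the whole cluster.** Consider the $\theta\in\Theta_{ij}$ with $h(x)=1-2x$. Let $P'=P$, and obtain $\theta'$ by replacing $u_j$ with $u_i+\alpha\Delta$. By (8), inequality (9) applies with $E=E_\theta$ and $h_*=1-2x\geqslant2\alpha$. Here $N^{h_*}=N\Delta^2$.

The map $\theta\mapsto\theta'$ is linear, with determinant of absolute value $\alpha$. By (5), the second term of (9) therefore has integral at most $KN^{-2\eta}L^3$ over these $\theta$.

**Step 4. Splitting the cluster.** For the remaining $\theta\in\Theta_{ij}$, we have $\tau>0$ and $h(x)=\tau h_*$, where $h_*=\frac12(1-(D+4)x)$. Since $h(x)\geqslant2\alpha$ and $\tau\leqslant B$, we have $h_*\geqslant2\alpha/B$.

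Applying (2) to the normalized weights $y_b$, some $S\in\mathcal H(P,G)$ satisfies $\sum_{b\in S}y_b\leqslant\tau^{-1}\sum_{b\in G}y_b$. This also holds if all $y_b$ vanish. Hence $E_\theta$ is the union, over $S\in\mathcal H(P,G)$, of the events
$$E_{\theta,S}=E_\theta\cap\Big\{\sum_{b\in S}y_b\leqslant\frac{Lh_*}{1+2\alpha}\Big\}.$$

Fix $S$, and let $P_S\in\mathcal S$ be the partition obtained by splitting $G$. Let $(\theta,v)$ be the instance on $P_S$ in which $S$ has mean vector $v$ and all other types are unchanged. We let $v$ range over the box
$$v_i\in[u_i-N^{-1/2},u_i],\qquad v_j\in[u_i+\alpha\Delta,u_i+2\alpha\Delta],\qquad v_a\in[u_a-\omega,u_a]\quad(a\neq i,j).$$
Here $\omega=\sqrt{\Delta/L}$ for Theorem 1, and $\omega=N^{-\eta/(2A)}$ for Theorem 2. The box lies in $I^{\mathcal A}$.

On $E_{\theta,S}$, arm $i$ contributes at most $K$ to $Q$. So does each arm $a\neq i,j$, by (7) for Theorem 1 and by the definition of $F_\theta$ for Theorem 2. Arm $j$ contributes at most $\sum_{b\in S}y_b$. Thus (9) applies to $E_{\theta,S}$ for every $v$ in the box.

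In both cases the volume of the box is
$$\alpha\Delta N^{-1/2}\omega^{A-2}\geqslant N^{-\eta}N^{-1/2}\Delta^{D/2}=N^{-\eta}\,\frac{N^{h_*}}{N\Delta^2}.$$
Averaging (9) over the box gives
$$\frac{\mathbb P_\theta(E_{\theta,S})}\Delta\leqslant\frac K{L\Delta}+KN^{-\eta}\int_{I^{\mathcal A}}\mathfrak R_N\big(P_S,(\theta,v)\big)\,dv .$$
By (5) for $P_S$, the last term has integral at most $KN^{-\eta}L^3$ in $\theta$. Summing over $S$ and adding Step 3 proves (6).

**Step 5. Integration.** We have $\mathbb E_\theta Z\geqslant z(\theta)\big(1-o(1)-\mathbb P_\theta(E_\theta)\big)$. By (6), the term $z(\theta)\mathbb P_\theta(E_\theta)$ has prior integral at most $KL$ over $\Theta_{ij}$.

To integrate $z(\theta)$, replace the coordinate $u_j$ by $x$, so that $du_j/\Delta=L\,dx$. By uniform continuity of $f$,
$$\mathbb E\big[Z\,\mathbb I\{\theta\in\Theta_{ij}\}\,\big|\,P\big]\geqslant\frac{2g_{ij}(\alpha)L^2}{(1+2\alpha)^4}\int_\alpha^{1/2-\alpha}h(x)\,dx-o(L^2),$$
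where $g_{ij}(\alpha)$ is the $(i,j)$ term of (1) restricted by the last two conditions defining $\Theta_{ij}$.

Sum over $(i,j)$ and $G$, and average over $P$. Let $N\to\infty$ and then $\alpha\to0$. Since $\sum_{i\neq j}g_{ij}(\alpha)\to g$ and $\int_0^{1/2}h=\varphi_D(\tau)/4$, both theorems follow. ∎

## B. Technical details for the upper bound.

### B.1. Proof of Theorem 3

By Theorems 1 and 2, it suffices to prove the upper bound and frugality. We condition on $P\in\mathcal S$. We often use the following consequence of a linear change of variables: any linearly independent differences of coordinates of $\theta$ have a bounded joint density with bounded support.

Put $\rho(s)=\min\{1/s,\sqrt N\}$ and $\Phi(\theta)=\sum_{G\in P}\rho(\delta(\theta_G))$. Then $\mathbb E\Phi\leqslant KL$, and
$$\min\{Ns,\,y/s\}\leqslant y\rho(s)\qquad(y\geqslant1). \tag{10}$$
`UCB` with confidence level $N^{-2}$ pulls an arm of gap $\Delta>0$ at most $3+16R^2L/\Delta^2$ times in expectation over $N$ rounds (Lattimore & Szepesvári, 2020, proof of Theorem 7.1). By (10), given the past, the expected regret after falling back is at most $KL\Phi(\theta)$.

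**Step 1. Good events.** We may imagine that the prescribed rewards of a batch are drawn when it starts, and that arrivals continue after round $N$. Let $\Omega$ be the event that

* every empirical mean of $t$ prescribed pulls is within $w(t)$ of its expectation;
* for all $n<N$ and $t_0\leqslant t\leqslant N$, every type arrives at least $t$ times in the $\lceil2t/\upsilon\rceil$ rounds after $n$.

There are at most $N$ batches. Each mean fails with probability at most $2N^{-3}$, and each arrival condition with probability at most $e^{-t_0/4}$. Thus $\mathbb P(\Omega^c)\leqslant KN^{-2}$, and the regret on $\Omega^c$ is negligible.

On $\Omega$, a batch with at most $t$ prescribed pulls per type uses at most $K\max\{t,t_0\}$ of the $N$ rounds. In particular, grouping costs at most $KL^{3/2}$. The following also hold on $\Omega$.

* Every cluster lies in one group.
* Linked types have mean vectors within $4w_0$ in sup norm.
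* The candidates of a group include the optimal arms of all its types.
* Each candidate has gap at most $4w_0$ for some type of the group.

A group with one candidate therefore has no further regret before a fallback. If the pilot starts, put
$$\Gamma=\max_{b\in G}|\mu_{i,b}-\mu_{j,b}| .$$
All means $\mu_{i,b},\mu_{j,b}$ with $b\in G$ lie in an interval of length $Kw_0$, so $\Gamma\leqslant Kw_0$. One of $i,j$ is optimal for each $b\in G$. Hence a pull of either costs at most $\Gamma$, and $\rho(\Gamma)\leqslant\Phi(\theta)$.

If the pilot stops with batch size $t$, then $t\leqslant N$, $d\geqslant\lambda/\sqrt t$ and $|d-\Gamma|\leqslant2w(t)$. Consequently
$$\lambda/\sqrt N\leqslant d\leqslant Kw_0\leqslant1,\qquad\Gamma\leqslant KL^{1/4}d,\qquad0\leqslant\ell\leqslant KL. \tag{11}$$

Since $w_0=o(\varepsilon)$, the interval $[\mu_{j,b}-d,\mu_{j,b}+d]$ lies in $J$ for each $b\in G$, and $V\leqslant\sigma^2$ on it. Condition on any history up to the start of the test whose empirical means satisfy the requirement of $\Omega$. The test means $\widehat\mu_{j,b}$ are then independent, and Chernoff's bound with (4) gives, for either sign,
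$$\mathbb P\big(\pm(\widehat\mu_{j,b}-\mu_{j,b})\geqslant y\big)\leqslant e^{-k_by^2/(2\sigma^2)}\qquad(0\leqslant y\leqslant d). \tag{12}$$
On $\Omega$, the test means of arm $i$ satisfy $|\widehat\mu_{i,b}-\mu_{i,b}|\leqslant\varepsilon d$.

Finally, let $\Omega'$ be the event that in every pilot batch, each difference $\widehat\mu_{i,b}-\widehat\mu_{j,b}$ has error at most $\varepsilon\lambda/\sqrt t$. There are at most $KL$ pilot batches, so
$$\mathbb P(\Omega'^c)\leqslant KL\exp\big(-L^{1/3}/(4R^2)\big).$$
This is smaller than any negative power of $L$. On $\Omega'$, when the pilot stops,
$$|d-\Gamma|\leqslant\varepsilon d. \tag{13}$$

**Step 2. Rough cost of the pilot and the test.** On $\Omega\cap\Omega'$, a batch with $t\geqslant4\lambda^2/\Gamma^2$ stops the pilot. The pilot thus lasts at most $K(t_0+\lambda^2/\Gamma^2)$ rounds. By (10), it costs at most $K(L^{3/2}+L^{1/2}\Phi)$, which has expectation $O(L^{3/2})$.

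On $\Omega$, the test lasts at most $K(t_0+L^{7/6}/d^2)$ rounds. In it, the types of $G$ make at most $K/d$ pulls of arms other than $i,j$. On $\Omega\cap\Omega'$, (11) and (13) give $1/d\leqslant2\rho(\Gamma)$. By (10), the test then costs at most
$$K\big(L^{3/2}+L^{7/6}\Phi\big). \tag{14}$$

On $\Omega$ alone, the pilot stops once $t\geqslant KL/\Gamma^2$, and (11) gives $1/d\leqslant KL^{1/4}\rho(\Gamma)$. The same calculations bound both costs by $L^K\Phi$. Their expected contribution on $\Omega\setminus\Omega'$ is therefore $o(1)$.

**Step 3. Atypical instances.** Call $\theta$ *typical* if at most one unordered pair of its $A|P|$ coordinates differ by $4w_0$ or less.

If $\delta(\theta_G)>4w_0$, then $\rho(\delta(\theta_G))\leqslant KL^{1/4}$. If $\delta(\theta_G)\leqslant4w_0$ and $\theta$ is atypical, then a second pair of coordinates is within $4w_0$. Two distinct pairs give linearly independent differences, and $\int_0^{|I|}\rho\leqslant KL$. Hence
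$$\mathbb E\big[\Phi\,\mathbb I\{\theta\text{ atypical}\}\big]\leqslant KL^{1/4}+Kw_0L\leqslant KL^{3/4}.$$
Atypical instances therefore contribute $O(L^{23/12})$ through (14), and $O(L^{7/4})$ through the fallback.

**Step 4. Typical instances.** Let $\theta$ be typical and work on $\Omega\cap\Omega'$. Since $A\geqslant2$, distinct clusters are more than $4w_0$ apart in sup norm, so $\widehat P=P$. At most one group has two candidates, and none has more. The grouping stage therefore does not fall back.

If the test starts, then $i,j$ are the two best arms of $G$, and $\Gamma=\delta(\theta_G)$. Arm $i$ is the optimal one, because the pilot difference that selected it equals $d$ and has error at most $\varepsilon d$. Since groups are clusters, (T2) holds and monitoring never falls back.

By (13), a failure of (T1) at $b$ implies
$$\widehat\mu_{j,b}>\mu_{i,b}-(1-2\varepsilon)d\geqslant\mu_{j,b}+\varepsilon d .$$
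By (12), this has probability at most $\exp(-\varepsilon^2L^{3/4})=\exp(-L^{7/12})$. The total probability of a fallback on a typical instance is thus smaller than any negative power of $L$. Such fallbacks contribute $o(1)$ to the Bayes regret.

We now compute the cost of the test. By (11) and (13), $N^{-1/2}\leqslant\Gamma\leqslant4w_0$. Write $\Gamma=N^{-x}$ and $h=h_{D,\tau(P,G)}$. Then
$$\ell\leqslant Lh(x)+K,\qquad d=(1+o(1))\Gamma,\qquad\sigma^2=V(\max\theta_G)+o(1).$$
Pulls of $i$ are free, so the test costs at most
$$\Gamma\sum_{b\in G}k_b+\frac Kd\leqslant\big(2V(\max\theta_G)\,h(x)+o(1)\big)\frac L\Gamma .$$

For $u\sim f$, the measure $\mathbb E[V(\max u)\,\mathbb I\{\delta(u)\in ds\}]$ has the bounded density
$$q(s)=\sum_{i\neq j}\int V(u_i)\,f(u)\big|_{u_j=u_i-s}\,\mathbb I\{u_i-s\in I,\ u_a\leqslant u_i-s\ \forall a\neq i,j\}\,du_{-j}.$$
By dominated convergence, $q(s)\to g$ as $s\to0$. Integrate the cost over $\Gamma\in[N^{-1/2},4w_0]$, using $|d\Gamma|/\Gamma=L\,|dx|$. Each cluster $G$ contributes at most
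$$2gL^2\int_0^{1/2}h(x)\,dx+o(L^2)=\frac g2\,\varphi_D\big(\tau(P,G)\big)L^2+o(L^2).$$
This is the claimed leading term. It remains to bound the regret during monitoring.

**Step 5. Committing to a wrong arm.** Here $\theta$ is arbitrary and we work on $\Omega$. Monitoring has no regret unless some cluster $S\in P$, contained in $G$, prefers $j$ to $i$.

Fix a *configuration*. It consists of $\widehat P,G,i,j$, the default arms, the cluster $S$, and a power of two $r\leqslant1$ with $r/2<d\leqslant r$. By (11), there are at most $KL$ configurations. We make three observations about each.

*First, the test rarely passes.* For $b\in S$, (T1) implies $\widehat\mu_{j,b}\leqslant\mu_{j,b}-(1-4\varepsilon)d$. By (12) and independence, the conditional probability that this holds for all $b\in S$ is at most
$$\exp\big(-p(S)\ell-L^{3/4}\big).$$

*Second, only some instances can pass.* By (11) and (T2), $\theta$ must belong to the set $W$ on which, for all $b,b'\in G$,
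$$|\mu_{i,b}-\mu_{j,b}|\leqslant KLr\qquad\text{and, if }D=A,\qquad|\mu_{a,b}-\mu_{a,b'}|\leqslant K\sqrt{Lr}\quad(a\neq i,j).$$

*Third, monitoring detects differences.* Let $\xi(\theta)$ be the largest difference between the means of two types of one group on the default arm of that group. A batch with $4w(t)<\xi$ causes a fallback. Monitoring thus lasts at most $\min\{N,K(t_0+L/\xi^2)\}$ rounds, and each round costs at most $\Gamma\leqslant KLr$.

Since $\xi$ is bounded, the configuration contributes at most $L^Ke^{-L^{3/4}}T$ to the Bayes regret, where
$$T=r\,\Big(\sup_de^{-p(S)\ell}\Big)\int_W\min\{N,\xi^{-2}\}\,d\theta$$
and the supremum is over $d\in(r/2,r]$ with $d\geqslant N^{-1/2}$. We show that $T\leqslant L^K$. As $P$ refines $\widehat P$, the following cases are exhaustive.

a) *$S=G$.* Then $p(S)=1$ and $e^{-\ell}\leqslant4/(Nr^2)$. The volume of $W$ is at most $KLr$. Hence $T\leqslant KL$.

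b) *$S\neq G$ and $|P|=|\widehat P|+1$.* Then $P\in\mathcal S$ is obtained from $\widehat P$ by splitting $G$ into $S$ and $G\setminus S$. So $S\in\mathcal H(\widehat P,G)$ and $p(S)\geqslant1/\tau$, which gives
$$e^{-p(S)\ell}\leqslant KN^{-1/2}r^{-(D+4)/2}.$$
Put $v=\theta_S$ and $u=\theta_{G\setminus S}$. The differences $u_i-u_j$, $v_i-v_j$, $v_i-u_i$ and $v_a-u_a$ for $a\neq i,j$ are linearly independent. We have $\xi\geqslant|v_i-u_i|$ and $\int_{\mathbb R}\min\{N,z^{-2}\}\,dz=4\sqrt N$. Therefore
$$\int_W\min\{N,\xi^{-2}\}\,d\theta\leqslant L^K\,r^2\,r^{(D-2)/2}\sqrt N .$$
The powers of $r$ and $N$ in $T$ cancel, and $T\leqslant L^K$.

c) *$|P|\geqslant|\widehat P|+2$.* Either one group contains at least three clusters, or two groups contain at least two each. In both cases $\xi\geqslant\max\{|z_1|,|z_2|\}$ for two linearly independent differences $z_1,z_2$. The integral of $\min\{N,\max\{|z_1|,|z_2|\}^{-2}\}$ over a bounded square is at most $KL$. Since $r\leqslant1$ and $\ell\geqslant0$, we get $T\leqslant KL$.

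Summing over configurations, monitoring contributes at most $L^Ke^{-L^{3/4}}=o(1)$. Adding Steps 1 to 5 and averaging over $P$ proves the upper bound.

**Step 6. Frugality.** Let $D=2$ and $\Delta_{a,b}\geqslant\alpha$. For large $N$, on $\Omega$, every pull made after grouping and before a fallback has gap at most $Kw_0<\alpha$. So the pair $(a,b)$ is pulled at most $Kt_0$ times before a fallback. After it, the expected number of pulls is at most $3+16R^2L/\alpha^2$. Markov's inequality and $\mathbb P(\Omega^c)\leqslant KN^{-2}$ give the property of Definition 2. ∎

## C. Technical details for the benchmarks.

### C.1. Proof of Corollary 1

If $P$ is revealed, apply Theorems 1 and 3 conditionally, with $\mathcal S=\{P\}$. All splitting numbers are zero, so the cost is $\mathbb E|P|$.

The Bayes regret of an algorithm that treats types separately depends only on the marginal law of each $\mu_{\cdot,b}$. This law is $f$ for every $\pi$. Theorem 1 for the partition into singletons thus gives the lower bound $B$. It is attained by running the one-type version of `Split-Test`, with horizon $N$, on each type. ∎

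### C.2. Proof of Corollaries 2 and 3

Under full support and for $|G|\geqslant2$, the family $\mathcal H(P,G)$ contains all singletons of $G$, so $\tau(P,G)=|G|$. For $|G|=1$, we have $\varphi_D(0)=\varphi_D(1)=1$. Theorems 1 to 3 then give the costs in Corollary 2.

The functions $1-2x$ and $\frac m2(1-(D+4)x)_+$ have integrals $1/4$ and $m/(4(D+4))$ over $[0,1/2]$. Their maximum is at most their sum, and it exceeds the second one on $(1/(D+4),1/2)$. Thus
$$\frac m{D+4}<\varphi_D(m)\leqslant1+\frac m{D+4}.$$
Summing over clusters proves Corollary 2.

For Corollary 3, we compute the splitting numbers and apply (3).

* *Known number of clusters.* A split increases this number, so $\tau=0$.
* *Equal sizes.* A split preserves equal sizes only if $P=\{\mathcal B\}$ is cut in halves. The uniform $p$ then gives $\tau\leqslant2$.
* *Minimum size $s$.* If $|G|<2s$, then $\tau=0$ and $\varphi_A(|G|/s)=1$. Otherwise $\mathcal H(P,G)$ contains all subsets of size $s$ and no smaller ones. The $s$ lightest types have mass at most $s/|G|$ under any $p$, with equality for the uniform one. Hence $\tau=|G|/s$.
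* *At most $C$ clusters.* No split is allowed if $|P|=C$, and all splits are allowed if $|P|<C$. ∎
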